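\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Red}{\mathrm{Red}}
\newcommand{\Syn}{\mathrm{Syn}}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\pos}[1]{\left[#1\right]^{+}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Zero overlap for any number of sources: an exact criterion for Hi-Fi's pairs in partial information decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A nonnegative partial information decomposition (PID) has zero overlap on a pair of source groups if it does not give the pair both redundancy and synergy. The feature-importance method Hi-Fi examines the pairs that set one source against a group. Van Santen, Rosseel and Marinazzo showed that two inequalities decide whether three sources admit zero overlap on all of these pairs, and they left four or more sources open. We settle the question for every number $n$ of sources. Minima over partitions of the sources, followed by a M\"obius transform, split the set function $A\mapsto I(Y;X_A)$ into $2^n$ explicit pieces, and zero overlap on Hi-Fi's pairs is attainable exactly when every piece is nondecreasing. The test takes $O(4^n)$ operations and describes all zero-overlap PIDs. When it fails, the smallest total overlap on these pairs is the value of a linear program with fewer than $3^n$ unknowns, in place of doubly exponentially many atoms. If zero overlap is required on all pairs of disjoint groups, 21 further inequalities decide the question for four sources, but for general $n$ it is NP-complete, with the table of all $2^n$ mutual informations as input. Throughout, a PID is a nonnegative solution of the lattice equations for one distribution, and no axioms across distributions are imposed.
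\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Several variables can inform us about a target by repeating each other or by completing each other. Partial information decomposition (PID)~\cite{WilliamsBeer2010} separates these possibilities by dividing the mutual information into atoms, one for each pattern of source groups that have access to it~\cite{Gutknecht2021}. The Shannon terms leave most atoms undetermined. Many measures have been proposed to fix them~\cite{Liardi2026}, and for three or more sources several natural requirements on such a measure are incompatible with nonnegative atoms or with the lattice itself~\cite{Rauh2014,Lyu2026,Gutknecht2026}. It is therefore useful to know what the set of all nonnegative decompositions of a given distribution contains.

Van Santen, Rosseel and Marinazzo~\cite{VanSanten2026} raised this question for Hi-Fi, a feature-importance method that records how conditioning on a group of partners changes the dependence between one source and the target~\cite{Stramaglia2024,OntiveroOrtega2025}. In its information-theoretic form, Hi-Fi reads each change as pure redundancy or pure synergy. The overlap of the pair, the smaller of its redundancy and its synergy, is thus taken to be zero. For two sources this is always possible and gives the lower end of the range of Goodwell and Kumar~\cite{GoodwellKumar2017}. For more sources the readings of different pairs can contradict each other. Reference~\cite{VanSanten2026} derives two necessary conditions, (M) and (S), proves that they are sufficient for three sources, and treats identity targets for any number of sources. It lists a characterization for four or more sources, and a canonical choice among the PIDs of smallest overlap, as open problems. For a general target its test is a linear program in all atoms, of which there are already $7\,828\,352$ for six sources.

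We give the characterization for every number $n$ of sources and every target. After recalling the setting and finding the exact range of redundancy of a single pair (Sec.~\ref{sec:setting}), we sort the atoms by the single sources that have access to them. Zero overlap on Hi-Fi's pairs turns out to determine how much information each class of atoms gives to each group, through a closed formula in the Shannon terms. The formula defines $2^n$ set functions, and a zero-overlap PID exists if and only if all of them are nondecreasing (Theorem~\ref{thm:main}). The three-source and identity-target criteria of Ref.~\cite{VanSanten2026} are equivalent to special cases of this one. The same classes reduce the minimal-overlap linear program to fewer than $3^n$ unknowns and lead to a choice of minimizer that is symmetric in the sources and continuous in the Shannon terms (Theorem~\ref{thm:forced}).

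From four sources on there are also pairs with several sources on each side, which Hi-Fi does not examine. For four sources we extend the criterion to all pairs (Theorem~\ref{thm:four}). For general $n$ the all-pairs question is NP-complete in the size of the table of mutual informations, and for infinitely many $n$ a linear description needs doubly exponentially many inequalities (Theorem~\ref{thm:hard}). Unless $\mathrm P=\mathrm{NP}$, the restriction to Hi-Fi's pairs therefore cannot be dropped from an efficient test. Section~\ref{sec:discussion} discusses the use and the limits of these results.

\section{Nonnegative PIDs and their overlap}
\label{sec:setting}

\subsection{Nodes, pairs and the layer cake}

Let $Y$ be a target and $X_1,\dots,X_n$ sources, $n\ge2$, and put $f(A)=I(Y;X_A)$ for $A\subseteq[n]=\{1,\dots,n\}$. All set functions below vanish at $\emptyset$. We assume only that $f$ is real-valued and nondecreasing. We write $\bar A=[n]\setminus A$, $\pos{x}=\max(0,x)$, and $i$ or $ij$ for $\{i\}$ or $\{i,j\}$.

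Following Ref.~\cite{Gutknecht2021}, a \emph{node} is a nondecreasing function $\phi$ from the subsets of $[n]$ to $\{0,1\}$ with $\phi(\emptyset)=0$ and $\phi([n])=1$. Its minimal sets of value 1 form an antichain of the Williams--Beer lattice. A \emph{PID of $f$} is a family of atoms $\pi(\phi)\ge0$ with
\begin{equation}
f(A)=\sum_\phi\pi(\phi)\,\phi(A)\qquad\text{for all }A\subseteq[n].
\label{eq:lattice}
\end{equation}
Nonnegativity is thus part of the definition. We regard $\pi$ as a measure on the nodes and write $\pi\{\cdots\}$ for the mass of the nodes with a stated property. The redundancy function $I_\cap(\beta)=\pi\{\phi(B)=1\text{ for all }B\in\beta\}$, with $\beta$ an antichain, determines $\pi$ by M\"obius inversion.

A \emph{pair} consists of two disjoint nonempty sets $A,B$, in either order. Its redundancy, synergy and co-information are
\begin{equation}
\begin{aligned}
\Red_{A,B}&=\pi\{\phi(A)=\phi(B)=1\},\\
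\Syn_{A,B}&=\pi\{\phi(A)=\phi(B)=0,\ \phi(A\cup B)=1\},\\
C_{A,B}&=f(A)+f(B)-f(A\cup B)=\Red_{A,B}-\Syn_{A,B}.
\end{aligned}
\end{equation}
The \emph{overlap}~\cite{VanSanten2026} is $\delta_{A,B}=\min(\Red_{A,B},\Syn_{A,B})\ge0$, so that
\begin{equation}
\Red_{A,B}=\pos{C_{A,B}}+\delta_{A,B},\qquad \Syn_{A,B}=\pos{-C_{A,B}}+\delta_{A,B}.
\label{eq:overlap}
\end{equation}
\emph{Hi-Fi's pairs} are those with a single source on at least one side. The \emph{total overlap} $\Delta(\pi)$ is the sum of their overlaps, each pair counted once, and its minimum over the PIDs of $f$ is the \emph{forced overlap}. The conditions of Ref.~\cite{VanSanten2026}, for pairwise disjoint nonempty $A,B,B'$, are
\begin{equation*}
\text{(M)}\ \ \pos{C_{A,B}}\le\pos{C_{A,B\cup B'}},\qquad
\text{(S)}\ \ \pos{C_{A,B\cup B'}}\le\pos{C_{A,B}}+\pos{C_{A,B'}}+\pos{-C_{B,B'}}.
\end{equation*}

We build PIDs with the layer cake of Ref.~\cite[Lemma~2]{VanSanten2026}, whose idea goes back to Ref.~\cite{WilliamsBeer2010}. For a nondecreasing set function $a$ and $0\le t<a([n])$, the function $A\mapsto\one[a(A)>t]$ is a node. Let $L_a(\phi)$ be the length of the set of $t$ that give the node $\phi$. Then $L_a$ is a PID of $a$, and
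\begin{equation}
L_a\{\phi(B)=1\text{ for all }B\in\beta\}=\min_{B\in\beta}a(B),\qquad
L_a(\phi)=\pos{\min_{\phi(A)=1}a(A)-\max_{\phi(A)=0}a(A)}.
\label{eq:cake}
\end{equation}
Rauh~\cite[Theorem~1 and Lemma~6]{Rauh2017} shows that every nonnegative combination of nodes equals $A\mapsto I(Y;X_A)$ for an independent combination of secret sharing schemes. Every nondecreasing $f$ therefore comes from a distribution, and nothing is lost by working with set functions.

\subsection{The segment of a single pair}

Reference~\cite[Theorem~1]{VanSanten2026} confines $\Red_{A,B}$ between $\pos{C_{A,B}}$ and $\min\{f(A),f(B)\}$ and shows that the upper end is attained. The lower end need not be, and we first find its exact replacement. Let
\begin{equation}
d(A,B)=\min\sum_{r=1}^m\pos{f(A_{r-1})-f(A_r)},
\end{equation}
where the minimum runs over all sequences $A=A_0,A_1,\dots,A_m=B$ in which, of any two consecutive sets, one contains the other. This is a shortest-path distance in which adding sources is free and removing them costs the information lost.

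\begin{proposition}[The exact segment]
\label{prop:segment}
Over the PIDs of $f$, the redundancy $\Red_{A,B}$ takes exactly the values from $f(A)-d(A,B)$ to $\min\{f(A),f(B)\}$. For fixed $A$, one PID attains the lower end for all $B$ at once.
\end{proposition}

\begin{proof}
Given $\pi$, put $a(Z)=\pi\{\phi(A)=\phi(Z)=1\}$. Both $a$ and $f-a$ are nondecreasing. Along a sequence as above, $a$ therefore drops by at most $\pos{f(A_{r-1})-f(A_r)}$ in step $r$. Since $a(A)=f(A)$, we get $\Red_{A,B}=a(B)\ge f(A)-d(A,B)$.

Conversely, put $a(Z)=f(A)-d(A,Z)$. Then $a(\emptyset)=0$ and $a(A)=a([n])=f(A)$. For $Z\subseteq Z'$, appending one step to a sequence gives $d(A,Z')\le d(A,Z)\le d(A,Z')+f(Z')-f(Z)$, so $a$ and $f-a$ are nondecreasing. Every node in the support of $L_a$ has $\phi(A)=1$, and every node in the support of $L_{f-a}$ has $\phi(A)=0$. Hence the PID $L_a+L_{f-a}$ has $\Red_{A,B}=a(B)$ for all $B$. The upper end is a bound by Eq.~\eqref{eq:lattice} and is attained by $L_f$. Mixtures give the values in between.
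\end{proof}

The sequences $A,\emptyset,B$ and $A,A\cup B,B$ give the two terms of $\pos{C_{A,B}}$, and longer sequences can improve on them. Proposition~\ref{prop:segment} settles one pair at a time. The rest of the paper concerns many pairs at once.

\section{Hi-Fi's pairs: any number of sources}
\label{sec:hifi}

\subsection{Sorting the atoms by their core}

The \emph{core} of a node is $\tau(\phi)=\{i:\phi(i)=1\}$, the set of sources that have access to its atom on their own. A PID $\pi$ defines one set function for each possible core $T\subseteq[n]$,
\begin{equation}
a^\pi_T(Z)=\pi\{\tau(\phi)=T,\ \phi(Z)=1\}.
\end{equation}

\begin{definition}[Splitting]
\label{def:splitting}
A splitting of $f$ is a family $(a_T)_{T\subseteq[n]}$ of nondecreasing set functions with sum $f$ such that $a_T(i)=a_T([n])$ for $i\in T$ and $a_T(i)=0$ for $i\notin T$.
\end{definition}

\begin{lemma}[PIDs and splittings]
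\label{lem:splitting}
For every PID $\pi$ of $f$, the family $a^\pi$ is a splitting, and on Hi-Fi's pairs
\begin{equation}
\Red_{i,Z}=\sum_{T\ni i}a^\pi_T(Z).
\label{eq:redsplit}
\end{equation}
For every splitting $a$, the PIDs with $a^\pi=a$ are exactly the sums $\sum_T\pi_T$ in which $\pi_T$ is a PID of $a_T$. In particular, $\sum_TL_{a_T}$ is one of them.
\end{lemma}

\begin{proof}
The first statement is immediate from the definitions. If $a^\pi=a$, the restriction of $\pi$ to the nodes with core $T$ is a PID of $a_T$. Conversely, let $\pi_T$ be a PID of $a_T$. Its total mass is $a_T([n])$, and $\pi_T\{\phi(i)=1\}=a_T(i)$ is the total mass for $i\in T$ and zero for $i\notin T$. Every node in its support thus has core $T$, so $\pi=\sum_T\pi_T$ has $a^\pi=a$.
\end{proof}

The splitting can be read off from union informations~\cite{Kolchinsky2022}. For $Z,W\subseteq[n]$ let
\begin{equation}
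V_\pi(Z,W)=\pi\{\phi(Z)=1\ \text{or}\ \tau(\phi)\cap W\ne\emptyset\}
\end{equation}
be the information available from the group $Z$ or from some single source of $W$. The difference $V_\pi(Z,\bar S)-V_\pi(\emptyset,\bar S)$ is the mass of the nodes with $\phi(Z)=1$ and $\tau(\phi)\subseteq S$, which is $\sum_{T\subseteq S}a_T^\pi(Z)$. M\"obius inversion gives
\begin{equation}
a^\pi_T(Z)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\bigl[V_\pi(Z,\bar S)-V_\pi(\emptyset,\bar S)\bigr].
\label{eq:invV}
\end{equation}

\subsection{Zero overlap fixes the splitting}

We now replace $V_\pi$ by a quantity that depends on $f$ alone.

\begin{definition}[Partition bound and pieces]
\label{def:pieces}
For $Z,W\subseteq[n]$ let
\begin{equation}
J(Z,W)=\min_{\mathcal P}\sum_{B\in\mathcal P}f(B),
\label{eq:J}
\end{equation}
where $\mathcal P$ runs over the partitions of $Z\cup W$ that do not separate any two sources of $Z$, and $J(\emptyset,\emptyset)=0$. The pieces of $f$ are the set functions
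\begin{equation}
f_T(Z)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\bigl[J(Z,\bar S)-J(\emptyset,\bar S)\bigr],\qquad T\subseteq[n].
\label{eq:pieces}
\end{equation}
\end{definition}

The function $g=J(\emptyset,\cdot)$ is the familiar minimum over partitions known as the Dilworth truncation of $f$~\cite{Lovasz1983}. By M\"obius inversion, Eq.~\eqref{eq:pieces} is equivalent to
\begin{equation}
\sum_{T\subseteq S}f_T(Z)=J(Z,\bar S)-J(\emptyset,\bar S)\qquad\text{for all }S\subseteq[n].
\label{eq:zeta}
\end{equation}
The next lemma is the main step. The overlap on Hi-Fi's pairs controls all of the union informations $V_\pi(Z,W)$, although each such pair involves only one single source.

\begin{lemma}[The partition bound is tight up to the overlap]
\label{lem:tight}
For every PID $\pi$ of $f$ and all $Z,W\subseteq[n]$,
\begin{equation}
0\le J(Z,W)-V_\pi(Z,W)\le\Delta(\pi).
\end{equation}
\end{lemma}

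\begin{proof}
Assume $Z\cup W\neq\emptyset$, and call a node \emph{counted} if it contributes to $V_\pi(Z,W)$. In any partition allowed in Eq.~\eqref{eq:J}, a counted node has value 1 on some block. Hence $V_\pi(Z,W)\le\sum_Bf(B)$, which is the left inequality.

For the right inequality we grow a partition. Start the first block as $B=Z$, with the sources of $W\setminus Z$ unplaced. As long as some unplaced source $w$ has $C_{w,B}\ge0$, where $C_{w,\emptyset}=0$, add one such source to $B$. When there is none, close the block, and if unplaced sources remain, start the next block as $B=\emptyset$. This gives an allowed partition $B_1,\dots,B_r$, together with two lists of Hi-Fi's pairs:
\begin{itemize}
\item $\mathcal S$ contains $(w,B)$ whenever $w$ was added to a nonempty current block $B$. These pairs have $C_{w,B}\ge0$, so $\Syn_{w,B}=\delta_{w,B}$.
\item $\mathcal R$ contains $(w,B_s)$ whenever $w\in B_t$ with $t>s$. Since $w$ was unplaced when $B_s$ was closed, $C_{w,B_s}<0$, so $\Red_{w,B_s}=\delta_{w,B_s}$.
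\end{itemize}
No pair is listed twice, in either order. The pairs in $\mathcal S$ have different unions, each inside one block. A pair in $\mathcal R$ has its two sides in different blocks, and the earlier of them identifies $B_s$.

Fix a node $\phi$ and a block $B_s$ with $\phi(B_s)=1$. Either $s=1$ and $\phi(Z)=1$, or the value of $\phi$ changed from 0 to 1 when some $w$ was added to the current block $B$. If this happened with $\phi(w)=0$, then $B\ne\emptyset$ and $\phi$ contributes to the synergy of $(w,B)\in\mathcal S$; we charge $B_s$ to this pair. Each of the remaining blocks of value 1 either is $B_1$ with $\phi(Z)=1$ or contains a source $w\in W$ with $\phi(w)=1$. If there are such blocks, $\phi$ is counted. Let $B_s$ be the first of them. Every later one contains a source $w$ with $\phi(w)=1$, so $\phi$ contributes to the redundancy of $(w,B_s)\in\mathcal R$, and we charge the later block to this pair. Different blocks are charged to different pairs, and one block is left uncharged only if $\phi$ is counted. Multiplying by $\pi(\phi)$ and summing over the nodes gives
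\begin{equation*}
J(Z,W)\le\sum_{s=1}^rf(B_s)\le V_\pi(Z,W)+\sum_{\mathcal S}\Syn_{w,B}+\sum_{\mathcal R}\Red_{w,B_s}\le V_\pi(Z,W)+\Delta(\pi).\qedhere
\end{equation*}
\end{proof}

\subsection{The criterion}

\begin{theorem}[Zero overlap for $n$ sources]
\label{thm:main}
Let $n\ge2$ and let $f$ be a nondecreasing set function on $[n]$.
\begin{enumerate}
\item[(i)] A PID of $f$ with zero overlap on all of Hi-Fi's pairs exists if and only if every piece $f_T$ is nondecreasing. This can be checked with $O(4^n)$ additions, subtractions and comparisons.
\item[(ii)] In that case the zero-overlap PIDs are exactly the sums $\sum_T\pi_T$ in which $\pi_T$ is a PID of $f_T$. Exactly one of them has a pointwise largest redundancy function, namely $\pi^\ast=\sum_TL_{f_T}$, with
\begin{equation}
I^\ast_\cap(\beta)=\sum_{T\subseteq[n]}\min_{B\in\beta}f_T(B).
\label{eq:star}
\end{equation}
\item[(iii)] Whether or not the criterion holds, every PID of $f$ satisfies $\Delta(\pi)\ge2^{-|T|}[f_T(Z)-f_T(Z')]$ for all $T$ and all $Z\subseteq Z'$.
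\end{enumerate}
\end{theorem}

\begin{proof}
If $\Delta(\pi)=0$, Lemma~\ref{lem:tight} gives $V_\pi=J$. By Eqs.~\eqref{eq:invV} and~\eqref{eq:pieces}, $a_T^\pi=f_T$ for every $T$, so the pieces are nondecreasing.

For the converse we record three identities that hold for every $f$. First, Eq.~\eqref{eq:zeta} with $S=[n]$ gives $\sum_Tf_T=f$. Second, $J(i,W)=J(\emptyset,W)$ whenever $i\in W$. If $i\notin T$, then $i\in\bar S$ for all $S\subseteq T$, so $f_T(i)=0$. Third, $J([n],W)=f([n])$ gives
\begin{equation}
f_T([n])-f_T(Z)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\bigl[f([n])-J(Z,\bar S)\bigr].
\label{eq:nu}
\end{equation}
Since $J(Z,W)$ depends on $W$ only through $W\setminus Z$, for $z\in Z\cap T$ the terms $S$ and $S\cup z$ cancel. Thus $f_T(Z)=f_T([n])$ whenever $Z$ meets $T$.

If the pieces are nondecreasing, they therefore form a splitting. By Lemma~\ref{lem:splitting} there is a PID with $a_T^\pi=f_T$ for all $T$. For every such PID and every pair $(i,Z)$, Eq.~\eqref{eq:redsplit} and Eq.~\eqref{eq:zeta} with $S=[n]\setminus i$ give
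\begin{equation*}
\Red_{i,Z}=f(Z)-J(Z,i)+J(\emptyset,i)=f(Z)+f(i)-\min\{f(Z\cup i),\,f(Z)+f(i)\}=\pos{C_{i,Z}},
\end{equation*}
so $\delta_{i,Z}=0$. This proves the equivalence in (i). It also shows that $\Delta(\pi)=0$ exactly when $a^\pi=(f_T)$, and Lemma~\ref{lem:splitting} turns this into the first claim of (ii). A PID of $f_T$ has redundancy at most $\min_{B\in\beta}f_T(B)$ at $\beta$, and $L_{f_T}$ attains this bound for all $\beta$ by Eq.~\eqref{eq:cake}. This proves the rest of (ii).

For the operation count, the recursion $g(W)=\min_{\emptyset\ne B\subseteq W}[f(B)+g(W\setminus B)]$ takes $O(3^n)$ steps. For disjoint $Z\neq\emptyset$ and $W$ we have $J(Z,W)=\min_{B\subseteq W}[f(Z\cup B)+g(W\setminus B)]$, which takes $O(4^n)$ steps in all. Only the values $f_T([n])$ and $f_T(Z)$ with $Z\subseteq\bar T$ are needed, and Eq.~\eqref{eq:pieces} gives them in $O(4^n)$ steps. It remains to make the $O(n3^n)$ comparisons
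\begin{equation}
f_T(Z)\le f_T(Z\cup i)\quad\text{for }Z\cup i\subseteq\bar T,\qquad f_T(\bar T)\le f_T([n]).
\label{eq:test}
\end{equation}

For (iii), write $f_T(Z')-f_T(Z)$ as the alternating sum of the $2^{|T|}$ differences $J(Z',\bar S)-J(Z,\bar S)$. By Lemma~\ref{lem:tight}, replacing $J$ by $V_\pi$ changes each difference by at most $\Delta(\pi)$. After the replacement the sum is $a^\pi_T(Z')-a^\pi_T(Z)\ge0$.
\end{proof}

\subsection{Special cases}

The piece $f_\emptyset(Z)=J(Z,[n])-J(\emptyset,[n])$ is always nondecreasing, because enlarging $Z$ allows fewer partitions of $[n]$. For $T\ne\emptyset$ put
\begin{equation}
\mu(T)=f_T([n])=-\sum_{S\subseteq T}(-1)^{|T\setminus S|}g(\bar S).
\end{equation}
These numbers are the information diagram of Yeung~\cite{Yeung1991}, formed from $g$ in place of the entropy. Let also $p_l=\min\{f(l),\,f([n])-f([n]\setminus l)\}$.

\begin{corollary}[Subadditive functions, three sources and four sources]
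\label{cor:special}
In each of the following cases, zero overlap on Hi-Fi's pairs is attainable if and only if the stated conditions hold.
\begin{enumerate}
\item[(i)] If $C_{A,B}\ge0$ on all pairs: $\mu(T)\ge0$ for all $T\neq\emptyset$.
\item[(ii)] If $n=3$: $\mu(T)\ge0$ for $|T|\ge2$, and $p_l\le\mu(l)$ for $l=1,2,3$.
\item[(iii)] If $n=4$: $\mu(T)\ge0$ for $|T|\ge3$, and for every ordering $(i,j,k,l)$ of the sources,
\begin{align}
0&\le J(ij,k)+J(ij,l)-J(ij,kl)-f(ij)\le\mu(kl),\label{eq:four1}\\
p_l&\le J(ij,kl)-J(ij,k)\le\mu(l).\label{eq:four2}
\end{align}
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Merging two blocks never increases the sum in Eq.~\eqref{eq:J}, so $J(Z,W)=f(Z\cup W)$ and $g=f$. The diagram satisfies $f(A)=\sum_{T\cap A\ne\emptyset}\mu(T)$. Hence $J(Z,\bar S)-J(\emptyset,\bar S)$ is the sum of $\mu(T)$ over the $T\subseteq S$ that meet $Z$, and Eq.~\eqref{eq:zeta} gives $f_\emptyset=0$ and $f_T(Z)=\mu(T)\one[Z\cap T\ne\emptyset]$.

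(ii), (iii) Let $\nu_T(Z)$ denote the quantity in Eq.~\eqref{eq:nu}. By Eq.~\eqref{eq:test}, the criterion asks that for each $T\ne\emptyset$ the function $\nu_T$ be nonincreasing on the subsets of $\bar T$ and nonnegative at $\bar T$. It equals $\mu(T)$ on those subsets with at most one element, so for $|\bar T|\le1$ the condition is $\mu(T)\ge0$. For $T=\{l\}$ we have $\nu_T(Z)=J(Z,[n])-J(Z,[n]\setminus l)$ and $\nu_T(\bar T)=p_l\ge0$, which gives the rest of (ii) and Eq.~\eqref{eq:four2}. For $n=4$ and $T=\{k,l\}$, $\nu_T(ij)$ is the middle term of Eq.~\eqref{eq:four1}.
\end{proof}

Part (i) covers identity targets $Y=(X_1,\dots,X_n)$ and recovers the criterion of Ref.~\cite[Proposition~9]{VanSanten2026}. For three sources every pair is one of Hi-Fi's, so the seven inequalities of part (ii) are equivalent to (M) and (S) by Ref.~\cite[Theorem~2]{VanSanten2026}. Part (iii), with $5+12+24=41$ inequalities, is the first case that was open. The following example shows why conditions on a bounded number of groups, such as (M) and (S), cannot suffice for all $n$.

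\begin{example}[An obstruction that needs all sources]
\label{ex:global}
Let $n\ge3$, let $Y$ be uniform on $\mathbb F_2^{\,n-1}$, and let $X_i=\{Y,Y+v_i\}$ for distinct nonzero vectors $v_1,\dots,v_n$. One source carries $n-2$ bits and any two carry all $n-1$, so
\begin{equation*}
f(A)=\sum_{j=1}^n\one[A\setminus j\ne\emptyset]-\one[A\ne\emptyset].
\end{equation*}
Here $\mu([n])=-1$, and zero overlap fails by Corollary~\ref{cor:special}(i), or equally by the identity-target criterion. If source $j$ is deleted, or merged with another, the $j$th term cancels the negative one. What remains is a sum of nodes of the form $\one[A\cap T\neq\emptyset]$, which have no synergy on any pair. Every system of fewer than $n$ disjoint groups thus has zero overlap on all its pairs, and for $n\ge4$ both (M) and (S) hold. For $n=3$ this is the XOR distribution of Rauh \emph{et al.}~\cite{Rauh2014}.
\end{example}

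\subsection{When the criterion fails}

Lemma~\ref{lem:splitting} holds whether or not zero overlap is attainable, and it also makes the forced overlap accessible.

\begin{theorem}[Forced overlap]
\label{thm:forced}
Let $f$ be a nondecreasing set function on $[n]$.
\begin{enumerate}
\item[(i)] The forced overlap is the minimum, over the splittings $a$ of $f$, of
\begin{equation}
\sum_{(i,Z)}\Bigl(\sum_{T\ni i}a_T(Z)-\pos{C_{i,Z}}\Bigr),
\label{eq:lp}
\end{equation}
where the outer sum runs once over each of Hi-Fi's pairs. This is a linear program with fewer than $3^n$ unknowns and $O(n3^n)$ constraints.
\item[(ii)] Let $a^\circ$ be the minimizer with the smallest value of $\sum_{T,Z}a_T(Z)^2$. Then $\pi^\circ=\sum_TL_{a^\circ_T}$ is a PID of minimal total overlap. It commutes with relabeling the sources, depends continuously on $f$, and equals $\pi^\ast$ whenever the forced overlap is zero. For rational $f$ it can be computed in time polynomial in the length of the table of $f$.
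\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Eqs.~\eqref{eq:overlap} and~\eqref{eq:redsplit}, Eq.~\eqref{eq:lp} at $a=a^\pi$ equals $\Delta(\pi)$, and by Lemma~\ref{lem:splitting} every splitting is of the form $a^\pi$. A splitting has $a_T(Z)=a_T([n])$ whenever $Z$ meets $T$. The unknowns are thus $a_T(Z)$ for $\emptyset\ne Z\subseteq\bar T$ and $a_T([n])$ for $T\ne\emptyset$, which are $3^n-1$ numbers. The constraints are the inequalities~\eqref{eq:test} for $a_T$, the equations $a_T(i)=0$ for $i\notin T$, and $\sum_Ta_T=f$.

(ii) The minimizers form a nonempty polytope, so the strictly convex second objective selects exactly one. Both objectives are invariant under relabeling, which gives the symmetry. If the forced overlap is zero, the only minimizer is $(f_T)$, by the proof of Theorem~\ref{thm:main}.

For continuity we use Hoffman's theorem~\cite{Hoffman1952}: for a fixed matrix $M$, the polyhedron $\{x:Mx\le b\}$ is a Lipschitz function of $b$ in the Hausdorff distance, on the set of $b$ for which it is nonempty. Here $f$ enters the constraints only through $b$, and it enters Eq.~\eqref{eq:lp} only through an additive term. The minimum of the part of Eq.~\eqref{eq:lp} that is linear in $a$ is therefore continuous in $f$. The minimizers are obtained by adding one inequality with this minimum on its right-hand side, so they too vary continuously, and so does their point of least norm. The layer cake is continuous by Eq.~\eqref{eq:cake}. Finally, rational linear programs and convex quadratic programs are solvable exactly in polynomial time~\cite{Kozlov1980}, and the layer cakes are found by sorting.
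\end{proof}

For six sources the program has at most 728 unknowns, against $7\,828\,352$ atoms.

\section{All pairs of source groups}
\label{sec:all}

\subsection{Four sources}

Four sources have 25 pairs: the 22 that Hi-Fi examines and three of the form $(ij,kl)$. The last appendix of Ref.~\cite{VanSanten2026} gives a set function that satisfies (M) and (S) and admits zero overlap on the 22, but not on all 25. To identify the missing conditions, put
\begin{equation}
u_D=f([4])-J(\bar D,[4]),\qquad m_{ij}=u_i+u_j-u_{ij},\qquad w_{ij|kl}=\pos{-C_{ij,kl}}.
\end{equation}

\begin{theorem}[Four sources, all pairs]
\label{thm:four}
A nondecreasing set function $f$ on $[4]$ has a PID with zero overlap on all 25 pairs if and only if its pieces are nondecreasing and, for every ordering $(i,j,k,l)$ of the sources,
\begin{subequations}
\label{eq:all4}
\begin{align}
u_{ij}+u_{kl}-u_{1234}&\le w_{ij|kl},\label{eq:all4a}\\
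m_{ij}&\le w_{ik|jl},\label{eq:all4b}\\
m_{ij}+m_{kl}&\le w_{ij|kl}+w_{ik|jl}.\label{eq:all4c}
\end{align}
\end{subequations}
\end{theorem}

The proof, which is constructive, is in Appendix~\ref{app:four}. Equation~\eqref{eq:all4} consists of $3+12+6=21$ inequalities. In the example just mentioned, $f$ is 0 on single sources and on $\{2,4\}$, 1 on the other two-element sets and on the triples, and 2 on $[4]$. It has $m_{12}=1$ and $w_{14|23}=0$, so it violates Eq.~\eqref{eq:all4b}.

\subsection{Many sources}

For general $n$ the additional pairs change the nature of the problem. This is already so for \emph{superadditive} functions, those with $C_{A,B}\le0$ on all pairs. For a nondecreasing superadditive $f$, Hi-Fi's pairs are no obstacle: the functions $a_{\{i\}}(A)=f(i)\one[i\in A]$ and $a_\emptyset=f-\sum_ia_{\{i\}}$, with $a_T=0$ otherwise, form a splitting with $\Red_{i,Z}=0$.

Call a node \emph{intersecting} if no two disjoint sets both have value 1, and let $\mathcal K_n$ be the cone of nonnegative combinations of intersecting nodes. These nodes are nondecreasing and superadditive, and for superadditive $f$ we have $\delta_{A,B}=\Red_{A,B}$. Hence $\mathcal K_n$ is exactly the set of nondecreasing superadditive functions that admit zero overlap on all pairs.

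For a graph $G$, let $\STAB(G)$ be the convex hull of the indicator vectors of its stable (independent) sets. The next lemma finds this polytope inside $\mathcal K_n$ with only logarithmically many sources.

\begin{lemma}[Stable sets inside $\mathcal K_n$]
\label{lem:embed}
For every graph $G$ on $m\ge2$ vertices one can compute, in time polynomial in $m$, an integer $n=\Theta(\log m)$ and an affine map $y\mapsto f_y$ from $\mathbb R^m$ to the set functions on $[n]$ with the following properties.
\begin{enumerate}
\item[(i)] Each value $f_y(A)$ is one of $0$, $1$, $y_v$ and $1-y_v$ for a vertex $v$.
\item[(ii)] If $y\in[0,1]^m$ and $y_u+y_v\le1$ on every edge $uv$, then $f_y$ is nondecreasing and superadditive.
\item[(iii)] $f_y\in\mathcal K_n$ if and only if $y\in\STAB(G)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:embed}. It uses Alon's observation that the complement of a graph of bounded degree can be covered by logarithmically many cliques~\cite{Alon1986}, in a deterministic form that we prove there.

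\begin{theorem}[All pairs for $n$ sources]
\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(i)] Given $n$ and the table of the $2^n$ rational values of a nondecreasing set function $f$, it is NP-complete to decide whether $f$ has a PID with zero overlap on all pairs. This remains so for superadditive $f$ with values in $\{0,1,2,3\}$.
\item[(ii)] There is a constant $c>0$ such that, for infinitely many $n$, every system of linear equations and inequalities that describes $\mathcal K_n$, with or without auxiliary variables, has at least $2^{2^{cn}}$ inequalities.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Zero overlap on a pair says that the support of $\pi$ contains no redundancy node or no synergy node of the pair, and this survives shrinking the support. By Carath\'eodory's theorem a support of at most $2^n$ nodes suffices. Their truth tables form a certificate of polynomial length, which is checked by inspecting the pairs and solving Eq.~\eqref{eq:lattice} for nonnegative atoms. The problem is therefore in NP.

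Deciding whether a graph $G_0$ has a proper 3-coloring is NP-complete~\cite{Garey1976}. Let $G$ have the vertices $(v,c)$, with $v$ a vertex of $G_0$ and $c\in\{1,2,3\}$. Join $(v,c)$ to $(v,c')$ for $c\ne c'$, and $(u,c)$ to $(v,c)$ for each edge $uv$ of $G_0$. Let $y$ be the constant vector $1/3$. A proper coloring and its two cyclic shifts give three stable sets of $G$ with average $y$. Conversely, if $y$ is a convex combination of stable sets, then $y$ has sum 1 on each triangle $\{v\}\times\{1,2,3\}$, so every set of positive weight meets each of these triangles exactly once and defines a proper coloring. By Lemma~\ref{lem:embed}, $3f_y$ is nondecreasing and superadditive, has values in $\{0,1,2,3\}$, and admits zero overlap on all pairs exactly when $G_0$ is 3-colorable. Its table has polynomial size because $n=O(\log m)$.

(ii) Fiorini \emph{et al.}~\cite{Fiorini2015} give an infinite family of graphs $G$ for which every linear system whose solution set projects onto $\STAB(G)$ has $2^{\Omega(\sqrt m)}$ inequalities, where $m$ is the number of vertices. By Lemma~\ref{lem:embed}(iii), substituting $f=f_y$ into a description of $\mathcal K_n$ gives such a system with the same number of inequalities, and $m=2^{\Theta(n)}$.
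\end{proof}

Hardness of membership is known for other sets with 0/1 generators, notably the correlation polytopes of Pitowsky~\cite{Pitowsky1991}, and Grabisch and Tiwary~\cite{Grabisch2026} study related questions for cones of cooperative games. Part (i) measures hardness against the full table of $f$. Part (ii) needs no assumption from complexity theory. On superadditive functions $\pos{C_{A,B}}$, $\pos{-C_{A,B}}$ and $J(Z,W)=f(Z)+\sum_{w\in W\setminus Z}f(w)$ are all linear in $f$, and superadditivity and monotonicity themselves take only $2^{O(n)}$ inequalities. For infinitely many $n$, an all-pairs criterion made of inequalities that are linear in these quantities, like (M), (S) and Eq.~\eqref{eq:test}, must therefore be doubly exponentially long.

\section{Discussion}
\label{sec:discussion}

\subsection{What zero overlap determines}

Zero overlap on Hi-Fi's pairs is a set of constraints on pairs, but it determines much more than their redundancies. For every set $T$ and every group $Z$, it fixes the amount $f_T(Z)$ of information that is available to $Z$ and, among single sources, to exactly those in $T$. The only possible obstruction is that one of these amounts decreases when $Z$ grows. The freedom that remains lies inside the pieces, where Hi-Fi's pairs impose no further condition. A pair with several sources on each side does constrain the atoms inside a piece, and Theorem~\ref{thm:hard} shows that such constraints can encode graph coloring.

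\subsection{Recommendations}

When the mutual informations of all groups are available, Eq.~\eqref{eq:test} tells whether Hi-Fi's readings of all its pairs can be parts of one nonnegative PID. If they can, the pieces are the quantities to report, since all zero-overlap PIDs share them. If they cannot, a violated inequality names a core and two groups, and Theorem~\ref{thm:main}(iii) turns it into a lower bound on the forced overlap. Theorem~\ref{thm:forced} gives the exact value, and Proposition~\ref{prop:segment} gives the smallest overlap that each pair can have separately.

\subsection{Limitations and outlook}

All statements concern exact values of $f$, and we have not studied the effect of estimation error on the alternating sums in Eq.~\eqref{eq:pieces}. The test is efficient relative to the table of $f$, which itself has $2^n$ entries. The least-squares rule behind $\pi^\circ$ is a convention, supported by symmetry and continuity, and we claim no further axioms for it. We also do not claim that the lists of inequalities are irredundant. Theorem~\ref{thm:hard} is asymptotic and leaves room for explicit all-pairs criteria for five or six sources. Such criteria, and a statistical test for the monotonicity of the pieces, remain to be found.

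\appendix

\section{Proof of Theorem~\ref{thm:four}}
\label{app:four}

\paragraph*{Reduction to one piece.}
By Theorem~\ref{thm:main} we may assume that the pieces are nondecreasing, and the candidates are the sums $\pi=\sum_T\pi_T$. A node with nonempty core has $\phi(ij)=1$ or $\phi(kl)=1$, so only $\pi_\emptyset$ contributes to $\Syn_{ij,kl}$. By Eq.~\eqref{eq:overlap}, $\Syn_{ij,kl}\ge w_{ij|kl}$, with equality exactly at zero overlap. The question is therefore whether $f_\emptyset$ has a PID with
\begin{equation}
\pi_\emptyset\{\phi(ij)=\phi(kl)=0\}\le w_{ij|kl}
\label{eq:goal}
\end{equation}
for the three pairs $(ij,kl)$. Note that $u_D=f_\emptyset([4])-f_\emptyset(\bar D)$. Hence $u_D$ is nondecreasing in $D$, $u_\emptyset=0$, and $u_D=U:=f_\emptyset([4])$ for $|D|\ge3$. In particular $m_{ij}\le\min(u_i,u_j)$.

\paragraph*{Necessity.}
Given $\pi_\emptyset$, let $E_D$ be the set of nodes with $\phi(\bar D)=0$, and write $|\cdot|$ for mass. The sets $E_D$ increase with $D$, $|E_D|=u_D$, and Eq.~\eqref{eq:goal} reads $|E_{ij}\cap E_{kl}|\le w_{ij|kl}$. The total mass is $U$, which gives Eq.~\eqref{eq:all4a}. Since $E_i\cup E_j\subseteq E_{ij}$, the set $F=E_i\cap E_j$ has mass at least $m_{ij}$, and likewise $F'=E_k\cap E_l$ has mass at least $m_{kl}$. Now $F\cup F'\subseteq E_{ik}\cap E_{jl}$ and $F\cap F'\subseteq E_{ij}\cap E_{kl}$. The first inclusion gives Eq.~\eqref{eq:all4b}, and the two together give Eq.~\eqref{eq:all4c}.

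\paragraph*{Four sets.}
Assume Eq.~\eqref{eq:all4}, and now let $|\cdot|$ denote length. We construct finite unions of intervals $E_1,\dots,E_4\subseteq[0,U)$ with
\begin{equation}
|E_i|=u_i,\qquad |E_i\cup E_j|\le u_{ij},\qquad |(E_i\cup E_j)\cap(E_k\cup E_l)|\le w_{ij|kl}.
\label{eq:foursets}
\end{equation}
Relabel the sources so that $w_1=w_{12|34}$, $w_2=w_{13|24}$ and $w_3=w_{14|23}$ satisfy $w_1\le w_2\le w_3$, and put $v_i=\pos{u_i-w_1}$. Choose $\alpha$ and $\gamma$ with
\begin{gather*}
\pos{m_{12}-w_1}\le\alpha\le\min(v_1,v_2),\qquad \pos{m_{34}-w_1}\le\gamma\le\min(v_3,v_4),\\
\alpha+\gamma=\min\{w_2-w_1,\ \min(v_1,v_2)+\min(v_3,v_4)\}.
\end{gather*}
Both ranges are nonempty because $m_{ij}\le\min(u_i,u_j)$. The required sum can be reached because the two lower limits add up to at most $w_2-w_1$. This is clear if both vanish, follows from Eq.~\eqref{eq:all4b} if exactly one is positive, and follows from Eq.~\eqref{eq:all4c} if both are.

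Lay three half-open intervals $\Omega_0,\Omega_1,\Omega_2$ end to end, starting at 0, with lengths
\begin{equation*}
\min(w_1,\max_iu_i),\qquad v_1+v_2-\alpha,\qquad v_3+v_4-\gamma.
\end{equation*}
Each $E_i$ receives the initial segment of $\Omega_0$ of length $\min(w_1,u_i)$. In addition, $E_1$ receives the initial segment of $\Omega_1$ of length $v_1$, and $E_2$ its final segment of length $v_2$; these overlap in length $\alpha$. In the same way $E_3$ and $E_4$ receive segments of $\Omega_2$ that overlap in length $\gamma$. Then $|E_i|=u_i$, and the four sets cover the three intervals.

The second condition in Eq.~\eqref{eq:foursets} is equivalent to $|E_i\cap E_j|\ge m_{ij}$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, we have $|E_i\cap E_j|=\min(w_1,u_i,u_j)\ge m_{ij}$, since Eq.~\eqref{eq:all4b} gives $m_{ij}\le w_1$. Next, $|E_1\cap E_2|=\min(w_1,u_1,u_2)+\alpha$. If $m_{12}\le w_1$, the first term is at least $m_{12}$. Otherwise $u_1,u_2>w_1$, and the sum is $w_1+\alpha\ge m_{12}$. The same argument applies to $E_3\cap E_4$.

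For the third condition, $(E_1\cup E_2)\cap(E_3\cup E_4)$ lies in $\Omega_0$ and has length at most $w_1$. The other two intersections have length at most $w_1+\alpha+\gamma\le w_2\le w_3$.

It remains to show that the total length $\ell$ of the three intervals is at most $U$. If $\alpha$ and $\gamma$ are both at their upper limits, then one of $E_1,E_2$ contains the other, and so does one of $E_3,E_4$. In that case $\ell=|E_i\cup E_j|\le u_{ij}\le U$ for some $i\in\{1,2\}$ and $j\in\{3,4\}$. Otherwise $\alpha+\gamma=w_2-w_1$, and one of the upper limits is positive, so that $u_1,u_2>w_1$ or $u_3,u_4>w_1$. Then $\Omega_0$ has length $w_1$ and lies in $(E_1\cup E_3)\cap(E_2\cup E_4)$, and this set has length $w_1+\alpha+\gamma=w_2$. By Eq.~\eqref{eq:all4a},
\begin{equation*}
\ell=|E_1\cup E_3|+|E_2\cup E_4|-w_2\le u_{13}+u_{24}-w_2\le U.
\end{equation*}

\paragraph*{From sets to atoms.}
For each of the three pairs $(ij,kl)$, enlarge $E_i\cup E_j$ and $E_k\cup E_l$ inside $[0,U)$ to sets $E_{ij}$ and $E_{kl}$ of lengths $u_{ij}$ and $u_{kl}$, using intervals that lie in neither set for as long as there are any. Either the intersection does not change, or the two sets end up covering $[0,U)$ and their intersection has length $u_{ij}+u_{kl}-U$. In both cases $|E_{ij}\cap E_{kl}|\le w_{ij|kl}$, by Eq.~\eqref{eq:foursets} or Eq.~\eqref{eq:all4a}.

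Put $E_\emptyset=\emptyset$ and $E_D=[0,U)$ for $|D|\ge3$. The sets $E_D$ increase with $D$ and have lengths $u_D$. For each $t\in[0,U)$, $\phi_t(A)=\one[t\notin E_{\bar A}]$ is therefore a node. Let $\pi_\emptyset(\phi)$ be the length of the set of $t$ with $\phi_t=\phi$. Then $\pi_\emptyset\{\phi(A)=1\}=U-u_{\bar A}=f_\emptyset(A)$, so $\pi_\emptyset$ is a PID of $f_\emptyset$, and it satisfies Eq.~\eqref{eq:goal}.\qed

\section{Proof of Lemma~\ref{lem:embed}}
\label{app:embed}

\paragraph*{A graph of degree three.}
We first apply the standard device of replacing vertices by paths. Let $G$ have vertex set $[m]$. The graph $H$ has a path $(v,0),(v,1),\dots,(v,2m)$ for each vertex $v$, and a joining edge from $(u,2v)$ to $(v,2u)$ for each edge $uv$ of $G$. Its degrees are at most 3. A cycle uses at least two joining edges, with at least two path edges between consecutive ones, so $H$ has no cycle of length 3 or 4.

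Given $y\in\mathbb R^m$, put $x_{(v,j)}=y_v$ for even $j$ and $x_{(v,j)}=1-y_v$ for odd $j$. Under the hypothesis of (ii), $x$ has entries in $[0,1]$ and $x_p+x_q\le1$ on every edge $pq$ of $H$. Moreover,
\begin{equation}
x\in\STAB(H)\quad\Longrightarrow\quad y\in\STAB(G).
\label{eq:back}
\end{equation}
Indeed, $x_p+x_q=1$ on every path edge, so each stable set of positive weight in a convex combination for $x$ contains exactly one end of every path edge. It thus contains all or none of the even vertices of each path. The $v$ for which it contains all of them form a stable set of $G$, and these sets average to $y$.

\paragraph*{Vertices as groups of sources.}
We next assign to each vertex $p$ of $H$ a nonempty set $Q_p\subseteq[n]$, so that no $Q_p$ contains another, and $Q_p\cap Q_q=\emptyset$ exactly when $p$ and $q$ are adjacent.

At most nine other vertices lie within distance two of a vertex. Greedy coloring with ten colors therefore gives different colors to any two vertices at distance one or two. For two colors $c\ne c'$, each component of the subgraph that they induce is a single vertex or an edge with one end of each color. Label these components by distinct binary strings of length $r=\lceil\log_2(m(2m+1))\rceil$. For each position $s\le r$, let $\Gamma_{c,c',s}$ consist of the vertices of color $c$ whose component has digit 1 at $s$, and those of color $c'$ whose component has digit 0. Define $\Gamma_{c',c,s}$ in the same way from the same labels. These sets are stable. With the ten color classes they form a list of $n=10+90r$ stable sets, and we let $Q_p$ be the set of positions in the list whose set contains $p$.

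Adjacent vertices lie in no common stable set, so their groups are disjoint. Let $p\ne q$ be nonadjacent. If they have the same color, they share a color class. If they have colors $c\ne c'$, they lie in different components, whose labels differ at some $s$, and one of $\Gamma_{c,c',s}$ and $\Gamma_{c',c,s}$ contains both. Thus $Q_p\cap Q_q\neq\emptyset$.

Finally, let $p\ne q$ be arbitrary. If their colors differ, the color class of $p$ shows that $Q_p\not\subseteq Q_q$. If both have color $c$, take any $c'\ne c$. They lie in different components, whose labels differ at some $s$, and one of $\Gamma_{c,c',s}$ and $\Gamma_{c',c,s}$ contains $p$ but not $q$.

\paragraph*{The set function.}
For $A\subseteq[n]$ let $N(A)=\{p:Q_p\subseteq A\}$ and $\xi(A)=\sum_{p\in N(A)}x_p$. Call $A$ \emph{large} if $|N(A)|\ge2$ and \emph{small} otherwise. If $A$ and $B$ are disjoint, then $N(A)$ and $N(B)$ are disjoint, and every vertex of one is adjacent to every vertex of the other. As $H$ has no 4-cycle, $A$ and $B$ cannot both be large. Define
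\begin{equation}
f_y(A)=\begin{cases}\xi(A),&A\text{ small},\\ 1-\xi(\bar A),&A\text{ large}.\end{cases}
\end{equation}
This is affine in $y$ and computable in time polynomial in $m$, because $2^n=m^{O(1)}$. In both cases $\xi$ is evaluated at a small set, which gives (i). Also $f_y(\emptyset)=0$, $f_y([n])=1$ and $f_y(Q_p)=x_p$.

\paragraph*{Proof of (ii).}
Let $A\subseteq A'$. If both are small or both are large, then $f_y(A)\le f_y(A')$ because $\xi$ is nondecreasing. If $A$ is small and $A'$ is large, we need $\xi(A)+\xi(\overline{A'})\le1$. The two sets are small and disjoint, so the left-hand side has at most two terms, and if it has two they belong to adjacent vertices. Thus $f_y$ is nondecreasing.

Now let $A$ and $B$ be disjoint, and put $D=\overline{A\cup B}$. If $A$ is large, then $B$ is small, and $f_y(A)+f_y(B)\le f_y(A\cup B)$ reads $\xi(B)+\xi(D)\le\xi(\bar A)$. This holds because $N(B)$ and $N(D)$ are disjoint subsets of $N(\bar A)$. The case of large $B$ is symmetric. If both are small and one of $N(A)$ and $N(B)$ is empty, the inequality follows from monotonicity. Otherwise $N(A)=\{p\}$ and $N(B)=\{q\}$ with $p$ and $q$ adjacent. Then $A\cup B$ is large, and $N(D)=\emptyset$ because $H$ has no triangle. Hence $f_y(A\cup B)=1\ge x_p+x_q$.

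\paragraph*{Proof of (iii).}
If $y$ is the indicator vector of a stable set of $G$, then by (i) and (ii) $f_y$ is a nondecreasing superadditive function with values in $\{0,1\}$ and $f_y([n])=1$. It is thus an intersecting node. Since the map is affine, it sends $\STAB(G)$ into $\mathcal K_n$.

Conversely, let $f_y=\sum_\phi\pi(\phi)\phi$ with nonnegative weights on intersecting nodes. The weights add up to $f_y([n])=1$, and $x_p=\sum_\phi\pi(\phi)\phi(Q_p)$. For an intersecting node, $\{p:\phi(Q_p)=1\}$ is stable in $H$, because adjacent vertices have disjoint groups. Hence $x\in\STAB(H)$, and Eq.~\eqref{eq:back} gives $y\in\STAB(G)$.\qed

\end{document}
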